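# Exactly Optimal Confinement of Smart Evaders on a Cylinder: Same-Direction Sweeps for Fast Agents, Pincer Sweeps for Slow Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of $n$ sweepers must stop smart evaders from crossing a closed boundary, whose neighborhood we model as a flat cylinder of circumference $W$. The sweepers have speed at most $V_s$, carry disk sensors of radius $r$, and stay within a bounded distance of the boundary. The evaders have speed at most $V_T$ and know the sweepers' trajectories. We determine the largest $W$ that can be held, over all protocols, at both ends of the range of $v=V_s/V_T$. For every $n$, and all $v$ above a threshold depending on $n$, it is exactly $2nrv$. A same-direction sweep attains this value, even with line sensors, and every optimal protocol is asymptotically same-direction. For every even $n$, and all $v$ below a threshold depending on $n$, it is exactly $nr\sqrt{4+v^2}$. A pincer sweep attains this value, and in every optimal protocol the deviation of neighbors from opposite velocities has time average zero. In each regime the competing family falls short by a positive margin. Intermediate speeds and curved boundaries are not settled.

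## I. Introduction

The goal of this paper is to decide when a swarm guarding a closed boundary should circulate in one direction and when it should work in pincer pairs. Francos and Bruckstein [1] compared particular protocols of the two kinds and found the pincer versions better. Such a comparison leaves open whether a different same-direction protocol would win, and whether a protocol of neither kind would beat both.

We answer these questions for sufficiently fast and sufficiently slow swarms, in the model that neglects the curvature of the boundary. Let $W_n(v)$ be the supremum of the lengths that $n$ sweepers with disk sensors can hold. We prove that there are thresholds $0<v_-(n)<v_+(n)$ such that

$$
W_n(v)=\begin{cases}2nrv, & v\ge v_+(n),\\[2pt] nr\sqrt{4+v^2}, & 0<v\le v_-(n),\ n\text{ even}.\end{cases}\tag{1}
$$

The first value belongs to a same-direction sweep and the second to a pincer sweep. Competing protocols need not be periodic or symmetric. Their sweepers may wait, reverse, overtake each other or travel abreast.

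### A. Overview of Related Research

Barrier patrols go back to Koopman [3]. Sweeps of a corridor by several agents against smart targets appear in [4], [5]. McGee and Hedrick [6] and Hew [7] analyze prescribed patrol patterns with disk sensors. Washburn [8] finds when an informed intruder can penetrate straight and circular barriers made of several moving units.

Francos and Bruckstein [2] develop pincer sweeps of a disk of radius $R_0$ with line sensors of length $2r$. They measure these against the speed $V_{LB}=\pi R_0V_T/(nr)$, obtained from a balance of areas. The same-direction counterparts are developed in [1].

The closest exact results concern a single guard. As recounted in [9, Sec. 1.1], Washburn obtained the value $2rv$ on a cylinder for $v>1$, the value $r\sqrt{4+v^2}$ for a back-and-forth sweep of a corridor, and the upper bound $2r\sqrt{1+v^2}$. Boergens [9] proves that the back-and-forth sweep is optimal for one guard in a corridor when $v\le1$. He also solves that problem on a further interval of speeds, and shows that a very fast guard in a corridor falls short of $2rv$.

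Washburn's area argument adds over sweepers and gives $W_n(v)\le2nr\sqrt{1+v^2}$, which exceeds both values in (1). The two protocols attaining (1) are known. Our contribution is the matching upper bounds, which to our knowledge were not known for any $n\ge2$.

We borrow the frame of a straight-running evader from [3], [8]. The flux of the reachable set, and the covering of an evader's starting times by chords of a sensor, are used for one guard in [9]. The bisection in Appendix A is in the spirit of Jones [10].

### B. Contributions

All results assume that the sweepers stay within a bounded distance of the boundary.

- For $v\ge v_+(n)$, the same-direction sweep is optimal on the cylinder among all protocols, and every optimal protocol approaches its velocity (Theorem 1). For $W=2\pi R_0$ in this range, the critical speed is exactly $V_{LB}$.
- For even $n$ and $v\le v_-(n)$, the pincer sweep with disk sensors is optimal on the cylinder among all protocols. Every optimal protocol moves in pincer fashion in a time-averaged sense (Theorem 2).
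- In each regime, the other family loses by an explicit margin (Theorem 3).
- For any number of sufficiently slow guards with disk sensors, we obtain the exact width of the widest corridor they can hold (Corollary 1).

The thresholds depend on $n$, and the proofs do not give practically useful values for them. The slow regime lies outside the range $V_s>V_T$ of [1]. We treat confinement and do not treat total search time.

## II. Same-direction and Pincer-based Sweeps on a Cylinder

Choose units with $r=V_T=1$. The environment is $(\mathbb R/W\mathbb Z)\times\mathbb R$. The coordinate $x$ runs along the boundary and the height $y$ points outward. We lift paths and sets to the plane when convenient.

A *protocol* consists of $n$ trajectories $z_i=(x_i,y_i)$, defined for all real times, that are $v$-Lipschitz and have bounded heights. The bound may depend on the protocol. Write $u_i=\dot z_i$. The sensor $D_i(t)$ is the closed unit disk centered at $z_i(t)$.

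An evader follows any $1$-Lipschitz trajectory and is detected if it ever lies in a sensor. A protocol *confines* if it detects every evader that travels from $y=-\infty$ to $y=+\infty$. Thus $W_n(v)$ is the supremum of the circumferences that admit a confining protocol. A line sensor of length $2$ lies inside the disk, so our upper bounds apply to line sensors in any orientation.

**The same-direction sweep.** For $v>1$ put

$$
\kappa=\sqrt{1-v^{-2}},\qquad e_\pm=(\pm1/v,\kappa),\qquad e_\pm^\perp=(\kappa,\mp1/v).
$$

Let $W=2nv$. Place the sweepers at $(vt+2vk,0)$, $k\in\mathbb Z$, with line sensors parallel to $e_+$. In the coordinates $a=e_+\cdot z-t$ and $b=e_+^\perp\cdot z-v\kappa t$, the sensors are the fixed segments $|a-2k|\le1$, $b=2v\kappa k$.

Join consecutive segments along the lines $a=2k+1$ to form a staircase. Since $y=\kappa a-b/v$, the staircase separates the two ends of the cylinder, and its lower side is the side of smaller $a$. Along an evader's path, $a$ never increases. Its first contact with the staircase is therefore on a sensor. Hence $W_n(v)\ge2nv$.

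**The pincer sweep.** Put $P=\sqrt{4+v^2}$. Let $X(t)$ move back and forth at speed $v$ between $\pm v^2/(2P)$. By [9, Cor. 2.3(1)], a guard at $(X(t),0)$ with a unit disk sensor detects every evader that traverses the corridor $|x|\le P/2$ upward.

For even $n$, tile the cylinder of circumference $nP$ by mirror images of this corridor and its guard. Folding the cylinder onto one corridor preserves an evader's speed bound. When the folded evader is detected, so is the original. Hence $W_n(v)\ge nP$.

## III. Fast Sweepers

In this section we fix a confining protocol with $W\ge2nv-1$ and take $v$ large in terms of $n$. Constants in $O(\cdot)$ depend only on $n$. The notation $o(1)$ refers to $v\to\infty$, uniformly over protocols.

### A. Area Balance Calculation

The *evader region* $E_t$ is the set of positions at time $t$ of undetected evaders coming from below. It is open, contains a fixed lower half-cylinder, and is uniformly bounded above. Its area $A(t)$ above a fixed low level is therefore bounded.

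Fix $e=e_+$ or $e=e_-$, and view all sets and paths in the frame moving with velocity $e$. In this frame an evader may use any velocity in the unit disk centered at $-e$. In particular it may stand still. The symbols $u_i,x_i,y_i$ continue to refer to the fixed frame.

For an interval $[s,t]$, let $\Lambda_i=\int_s^t|u_i-e|$ be the length of the path of sweeper $i$, and let

$$
S_i[s,t]=\bigcup_{s\le t'\le t}D_i(t')\setminus D_i(s).
$$

We write $|\cdot|$ for the area of a set. Polygonal approximation gives the standard bound $|S_i|\le2\Lambda_i$. Define the *waste*

$$
\begin{aligned}
\omega[s,t]&=2\sum_i\Lambda_i-|E_s\setminus E_t|+|E_t\setminus E_s|\\
&=2\sum_i\Lambda_i+A(t)-A(s)-W\kappa(t-s).
\end{aligned}\tag{2}
$$

It is additive over intervals. Since evaders may stand still, $E_s\setminus E_t\subset E_s\cap\bigcup_iS_i$. It follows that

$$
|E_t\setminus E_s|,\quad 2\Lambda_i-|S_i|,\quad |S_i\setminus E_s|,\quad |S_i\cap S_j|\ (i\ne j)\quad\le\ \omega[s,t].\tag{3}
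$$

In particular $\omega\ge0$. For $s\le t'\le t$ we also have

$$
\big|\big(D_i(s)\cap D_i(t)\big)\setminus D_i(t')\big|\le\omega[s,t].\tag{4}
$$

Indeed, the part of this set inside $E_{t'}$ lies in $E_{t'}\setminus E_s$, and the rest lies in $S_i[t',t]\setminus E_{t'}$.

For a velocity $u=(\dot x,\dot y)$ with $|u|\le v$, expanding the squares gives

$$
(v\kappa-\dot y/v)^2-|u-e_\pm|^2=\kappa^2(v^2-|u|^2)-(1\mp\dot x/v)^2 .
$$

The sum $v\kappa-\dot y/v+|u-e_\pm|$ lies between $v/2$ and $3v$. Dividing by it yields

$$
v\kappa-\frac{\dot y}{v}-|u-e_\pm|\ \ge\ \frac{v-|u|}{4}-\frac2v\Big(1\mp\frac{\dot x}{v}\Big)^2.\tag{5}
$$

For a time interval $I$, define the *loss* and the *gain* by

$$
L_\pm(I)=\omega_\pm(I)+\frac12\sum_i\int_I(v-|u_i|),\qquad G_\pm(I)=\frac4v\sum_i\int_I\Big(1\mp\frac{\dot x_i}{v}\Big)^2 .
$$

By (2) and (5), the bounded function $\Phi=A-\frac2v\sum_iy_i$ satisfies, for either sign,

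$$
\Phi(t)-\Phi(s)\ \ge\ \kappa(W-2nv)(t-s)+L_\pm[s,t]-G_\pm[s,t].\tag{6}
$$

Per unit time, $G_\pm\le16n/v$ and $|L_+-L_-|\le4n/v$. Thus (6) already implies $W\le3nv$.

The function $\Phi$ is the same for both signs, so we may change sign from one interval to the next. We will choose signs for which the total loss exceeds the total gain.

### B. Sweeps with Little Waste

Divide time into *windows* $J_k=[4nk,4n(k+1)]$. Let $J_k^*$ be the union of $J_k$ and its two neighbors, and put $\mu=n^2/v$. Call $J_k$ *good* if $L_+(J_k^*)\le400\mu$, and *bad* otherwise. A good window also has $L_-(J_k^*)\le448\mu$.

Fix a good window $J$ and either frame. Write $\omega=\omega(J^*)$, and choose $\varepsilon>0$ with $\omega\le\varepsilon^3\le448\mu$. Let $\xi,\eta$ be the coordinates along $e^\perp$ and $e$. By the bound on $L$, each sweeper's path during an interval $I\subset J^*$ has length $(v+O(1))|I|+O(1/v)$.

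The first lemma says that a path cannot bend sharply without waste.

**Lemma 1.** *Let $\gamma$ be a piece of a sweeper's path, of length $\ell$, parametrized by arclength. Let $\tau$ be a unit vector along its chord, and let $\omega_\gamma$ be the waste while it is traversed. Then*

$$
\int\big(|\gamma'-\tau|-18\ell\big)_+^2\le4\omega_\gamma .
$$

*In particular, $\int|\gamma'-\tau|\le20\ell^2$ if the piece is traversed within $J^*$ and $\ell\ge\varepsilon$.*

The proof is in Appendix A. The next lemma uses the evaders' ability to maneuver. It shows that an unattended part of the evader region has an almost flat top.

**Lemma 2.** *Fix $\Delta\in(0,1]$ depending only on $n$. There is $\theta=O(\varepsilon)$, with $\theta\ge\varepsilon$, for which the following holds. Suppose no sensor comes within distance $2$ of a convex set $Q$ during $[s-\Delta,s+\Delta]\subset J^*$. If $p,q\in Q$, $p\in E_s$ and*

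$$
\eta(q)\le\eta(p)-\theta|\xi(q)-\xi(p)|-\theta^2,\tag{7}
$$

*then $q\in E_s$.*

*Proof.* First let $q-p=(a,-b)$ in the coordinates $(\xi,\eta)$, with $|a|\le\Delta\theta$ and $\Delta\theta^2\le b\le\Delta$. Let $B$ be the disk of radius $\Delta$ centered at $-\Delta e$. Then $p+B\subset E_{s+\Delta}$. If $q\notin E_s$, then $q-B$ misses $E_{s-\Delta}$, so by (3) the two disks overlap in area at most $\varepsilon^3$.

Their centers are at distance at most $2\Delta-b+a^2/(2\Delta)\le2\Delta-\Delta\theta^2/2$. The overlap is therefore at least a constant times $\Delta^2\theta^3$. This is a contradiction if $\theta/\varepsilon$ is a large enough constant.

Any segment satisfying (7) can be divided into equal steps of the kind just treated. ∎

**Lemma 3.** *There is $H=O(1)$ with the following property. If $s<t$ are within distance $1$ of $J$, then $E_s\setminus E_t$ meets every square of side $b\in[1,v/2]$ in area at most $Hb$.*

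The proof is in Appendix B. Locally, then, the sweepers remove a layer of bounded thickness with an almost flat top, and they do so with almost no overlap. Appendix C peels this layer one sweeper at a time and obtains the following.

**Lemma 4.** *Let $t^*\in J$. On the part of a sweeper's path within arclength $2$ of its position at $t^*$, any two points satisfy*

$$
|\eta-\eta'|=O\big(\varepsilon|\xi-\xi'|+\varepsilon^2\big).
$$

By Lemmas 1 and 4, every piece of such a path with length between $\varepsilon$ and $2\varepsilon$ has chord direction within $O(\varepsilon)$ of $e^\perp$ or $-e^\perp$. The chord varies continuously, so each sweeper keeps one sign throughout $J$. We call it the sweeper's *direction*.

The sweeper's horizontal displacement during $[t^*,t^*+1/v]$ is $\pm1+o(1)$. Its direction is therefore the same in both frames, and the same in consecutive good windows. Summing Lemma 1 over the pieces of its path during $J$ gives $\int|\gamma'\mp e^\perp|^4=O(v\varepsilon^4+\omega)$. Letting $\varepsilon^3$ decrease to $\omega$, we obtain

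$$
\int|\gamma'\mp e^\perp|^4=O(v\omega).\tag{8}
$$

**Lemma 5.** *In a good window $J$, all sweepers have the same direction $\sigma\in\{+,-\}$, and $G_\sigma(J)\le\frac1{10}L_\sigma(J^*)$.*

*Proof.* Suppose $i$ moves right and $j$ moves left. Since $W\le3nv$, they have the same horizontal coordinate, say $0$, at a time $t^*$ with $[t^*-1,t^*+1]\subset J$.

Consider the vertical line $x=v/2$ of the moving frame. Sweeper $j$ crosses it near time $t^*-\frac12$, and sweeper $i$ near time $t^*+\frac12$. During $[t^*-\frac14,t^*+\frac14]$, each sweeper is within distance $10$ of this line only within one interval of length $o(1)$. So Lemma 2 applies to the strip $|x-v/2|\le2$ at some intermediate time $s$, with $\Delta=1/(8n)$.

By (3), up to area $\omega$, the sensor of $i$ at its crossing lies inside $E_s$, and that of $j$ lies outside. Lemma 2 then forces $j$ to cross higher than $i$. On the line $x=-v/2$, the same argument forces $i$ to cross higher than $j$. The two paths therefore intersect between these lines. The unit disk about the intersection point lies in $S_i\cap S_j$ for the interval $[t^*-1,t^*+1]$, contradicting (3).

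By symmetry assume $\sigma=+$, and use the frame $e=e_+$. For one sweeper put

$$
w=u-e,\qquad w_0=(v,0)-e=v\kappa e^\perp,\qquad a=\big|w/|w|-e^\perp\big|.
$$

Suppose $|u|\ge v/2$. We have $|w_0|^2-|w|^2=v^2-|u|^2+2w\cdot e$ and $|w\cdot e|\le a|w|$. Hence $\big||w_0|-|w|\big|\le2(v-|u|)+2a$, and so $|w-w_0|=O(va+v-|u|)$. The identity

$$
2v^2(1-\dot x/v)=|w-w_0|^2+v^2-|u|^2\tag{9}
$$

now gives

$$
(1-\dot x/v)^2=O(1/v)\,\big(a^4|w|+v-|u|\big).
$$

This estimate is trivial when $|u|<v/2$. Integrating and using (8), we find $G_+(J)=O(1/v)\,L_+(J^*)$. ∎

### C. Optimality of the Same-direction Sweep

**Theorem 1.** *For every $n\ge1$ there is $v_+(n)$ such that $W_n(v)=2nv$ for all $v\ge v_+(n)$. In this range, every confining protocol with $W=2nv$ satisfies, for one choice of sign,*

$$
\int_0^\infty\sum_i\big|u_i(t)\mp(v,0)\big|^4\,dt<\infty .
$$

*Proof.* Give each good window the sign from Lemma 5, and each bad window the sign $+$. Let $L_k,G_k$ be the loss and gain of $J_k$ with its sign, and put $M_k=L_{k-1}+L_k+L_{k+1}$. Changing the sign of a window changes its loss by at most $16\mu$.

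Consecutive good windows have the same sign. So for a good window, Lemma 5 bounds $G_k$ by $M_k/10$ plus $1.6\mu$ for each bad neighbor. Charge these extra terms to the bad neighbors.

A bad window has $G_k\le64\mu$, so its total charge is below $68\mu$. It also has $M_k\ge368\mu$. Every window is thus charged at most $M_k/5$.

The $L_k$ are uniformly bounded, by (6). Consequently

$$
\sum_{k=1}^NG_k\le\frac35\sum_{k=1}^NL_k+C,
$$

where $C$ denotes a constant that may depend on the protocol but not on $N$. Summing (6) gives

$$
4nN\kappa\,(W-2nv)+\frac25\sum_{k=1}^NL_k\le C .
$$

Hence $W\le2nv$, and Section II gives equality.

If $W=2nv$, then $\sum L_k<\infty$. Only finitely many windows with $k\ge1$ are bad, the sign is eventually constant, and $\sum G_k<\infty$. By (9), $|u\mp(v,0)|^4\le4v^4(1\mp\dot x/v)^2$, which proves the last statement. ∎

## IV. Slow Sweepers

Now let $n\ge2$, let $v>0$ be small in terms of $n$, and fix a confining protocol with $W>2n$. Notation is local to this section.

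Shrink space and time by a factor slightly less than $1$, keeping the sensor radius equal to $1$. Speeds are unchanged, and every crossing evader now comes within distance *strictly less* than $1$ of a sweeper. We work with this shrunken protocol, and let the factor tend to $1$ at the end.

### A. Reduction to a Ring of Necks

We first show that at each time all sweepers lie in a horizontal band of height $4n$. Otherwise some level $y_0$ has sweepers on both sides, all at vertical distance at least $2$. Place an evader on this level.

Choose $y_1\in[y_0+1,y_0+6n+2]$ at vertical distance at least $3$ from all sweepers. At most $n-1$ sweepers are above $y_0$. So within distance $n$ of the evader there is a vertical line at distance at least $1+1/n$ from all of them. The evader moves horizontally to this line and climbs to $y_1$.

If $(7n+2)v<1/n$, it arrives undetected, with all sweepers at vertical distance at least $2$ and at least one below it. Repeating this step takes it to $+\infty$. The same argument backward in time brings it from $-\infty$, a contradiction.

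A straight runner crosses the band in time $O(1)$. Hence horizontal gaps between cyclically consecutive sweepers are at most $2+O(v)$. The gaps add up to $W>2n$, so each equals $2+O(v)$. In particular the cyclic order never changes. Number the sweepers in this order.

Describe the *neck* between sweepers $i$ and $i+1$ by

$$
m=\frac{z_i+z_{i+1}}2,\qquad z_{i+1}-z_i=2h\,\mathbf t,\qquad \mathbf t=(\cos\vartheta,\sin\vartheta),\qquad \mathbf n=(-\sin\vartheta,\cos\vartheta),
$$

with $|\vartheta|<\pi/2$. Put $g=h\cos\vartheta=1+O(v)$, so that $\sum_ig_i=W/2$. The speed limit gives

$$
|\dot m|^2+\dot h^2+h^2\dot\vartheta^2\le v^2,\qquad |\dot m\cdot\mathbf t|+|\dot h|\le v.\tag{10}
$$

Our test evaders follow the bisector of a neck, but ignore brief movements of its midpoint while the neck is wide. Divide time into *grid intervals* of length $v/100$. On each grid interval throughout which $h\ge1+v^2/4$, let $\bar m$ be the linear interpolant of $m$. Elsewhere let $\bar m=m$. Define

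$$
q=|\dot{\bar m}|^2+\dot\vartheta^2,\qquad \beta=\dot{\bar m}\cdot\mathbf n+q,\qquad \phi(t)=\int_0^t(1-\beta).
$$

Then

$$
q\le3v^2,\qquad |\beta|\le2v,\qquad \beta^2\le3q,\qquad \beta\le\dot{\bar m}_y+2q+\vartheta^2.\tag{11}
$$

For each $\phi_0$, consider the evader at $\bar m+(\phi-\phi_0)\mathbf n$ while $|\phi-\phi_0|\le\frac12$. Its squared speed is at most $(1-q)^2+\frac54q\le1$. Extend its path at both ends by vertical rays traversed at unit speed.

These rays are undetected. To see this, take stationary centers $\pm(1,a)$ with $|a|\le2n$. The upward ray from $\mathbf n/2$ misses both disks. If $a\ne0$, it moves away from the lower disk and is horizontally clear of the higher one. If $a=0$, it moves away from both. The downward ray is symmetric. By compactness the clearance is uniform, so it survives the $O(v)$ displacements that occur before the evader leaves the band. All other centers are horizontally too far away.

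On an interpolated interval, $|\bar m-m|\le v^2/100$, so there is no detection there either. Confinement therefore implies:

$$
\text{for every }\phi_0\text{ there is }t\text{ with }\ h(t)^2+(\phi(t)-\phi_0)^2<1.\tag{12}
$$

### B. Mean Neck Width Calculation

By (12), the open intervals with centers $\phi(t)$ and radii $\sqrt{1-h(t)^2}$, for $h(t)<1$, cover the line. Take a minimal finite subcover of $\phi([-3,\Theta+3])$, where $\Theta$ is large. Call the times of its centers *contacts*.

Consecutive intervals of the subcover overlap. So between consecutive contacts we can choose an *apex*, a time whose $\phi$-value lies in the closures of both intervals. Contacts and apexes divide time into *strokes*, each of duration at most $2$.

Consider a stroke of duration $T$, and put $Y=\int\beta$ and $c=T-Y$. If $h_0$ is the value of $h$ at its contact, then

$$
\delta:=\sqrt{1-c^2}-h_0\ge0 .
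$$

Let $\zeta(t)$ be the distance in time to its apex. Let $\sigma=1$ if the contact comes first, and $\sigma=-1$ otherwise. Integration by parts gives

$$
\int h=T\Big(\sqrt{1-c^2}+\frac{vc}2\Big)+\frac v2TY-\int\big[\delta+\zeta(v-\sigma\dot h)\big].\tag{13}
$$

The function $\sqrt{1-c^2}+vc/2$ has maximum $P/2$ at $c_*=v/P$, and its second derivative is at most $-1$. Put $Z=T-c_*$. The first two terms of (13) are then at most

$$
\frac{TP}2-\frac T2(Z-Y)^2+\frac v2(c_*+Z)Y .
$$

Let $B=\int\beta^2$, so that $Y^2\le TB$ and $B\le4v^2T$. We use

$$
(Z-Y)^2\ge\frac{Z^2}2-Y^2,\qquad \frac v2ZY\le\frac{TZ^2}{16}+v^2B,\qquad \frac T2Y^2\le4v^2TZ^2+\frac{v^2}4B .
$$

For $v\le1/8$, these bound the same two terms by

$$
\frac{TP}2-\frac{TZ^2}8+\frac{vc_*}2Y+2v^2B.
$$

On each stroke define the nonnegative *loss density*

$$
F=Z^2+\delta+\zeta(v-\sigma\dot h)+\vartheta^2 .
$$

Using (11) and $g\le h-\vartheta^2/4$, we obtain on every stroke

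$$
\int\Big(g-\frac P2\Big)\le\frac{vc_*}2\int\dot{\bar m}_y+\int\Big(7v^2q-\frac F8\Big).\tag{14}
$$

The first term on the right telescopes. It remains to control $q$ by $F$. The weight $\zeta$ vanishes at an apex, and there we use the losses of the neighboring necks.

**Lemma 6.** *There is an absolute constant $C$ such that, for every neck $i$ and grid interval $I\subset[0,\Theta]$,*

$$
\int_Iq_i\le C\int_{I^*}(F_{i-1}+F_i+F_{i+1}),
$$

*where $I^*$ is the set of times within $v$ of $I$.*

The proof is in Appendix D.

### C. Optimality of the Pincer Sweep

**Theorem 2.** *For every $n\ge2$ there is $v_-(n)>0$ such that $W_n(v)\le n\sqrt{4+v^2}$ for $0<v\le v_-(n)$, with equality when $n$ is even. In this range, the sweepers of any confining protocol with $W=n\sqrt{4+v^2}$ keep a fixed cyclic order, and the time averages of $|u_i+u_{i+1}|$ and $v-|\dot x_i|$ over $[0,\Theta]$ tend to zero as $\Theta\to\infty$.*

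*Proof.* Sum (14) over strokes and necks. The intervals $I^*$ have bounded overlap, so for small $v$ Lemma 6 absorbs the term $7v^2q$ into half of $F/8$. Heights are bounded, and incomplete strokes contribute bounded terms. Hence

$$
\frac1\Theta\sum_i\int_0^\Theta F_i\ \le\ 8(nP-W)+\frac{C'}\Theta,\tag{15}
$$

with $C'$ independent of $\Theta$. Thus $W\le nP$. Letting the shrinking factor tend to $1$ proves the bound. Section II gives equality for even $n$.

Suppose the original circumference is $nP$. Then the right side of (15) can be made arbitrarily small. So can the fraction of time spent in strokes with $T<v/4$, since there $F\ge v^2/25$.

On the other strokes, $\zeta\ge\rho v$ outside a fraction $4\rho$ of the time, for any $\rho>0$. At such times $v-|\dot h|\le F/(\rho v)$. Since $\rho$ is arbitrary, $v-|\dot h|$ and $\vartheta^2$ have time average zero. These averages are unaffected by the shrinking. The last statement now follows from (10). ∎

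## V. Comparative Analysis of Pincer and Same-direction Sweeps

The two sweeps of Section II hold equal lengths at $v=2/\sqrt3$, as already observed for one guard [9, Sec. 1.1]. At extreme speeds, our estimates separate the entire families.

**Theorem 3.** *Let $n\ge2$ and consider a confining protocol on the cylinder.*

*(a) If $v\ge v_+(n)$ and some sweeper stays in an arc of the boundary, then $W\le2nv-17n/v$.*

*(b) If $0<v\le v_-(n)$ and $\dot x_i\ge0$ for all sweepers, then $W\le n\sqrt{4+v^2}-nv^2/256$.*

*Proof.* (a) We may assume $W\ge2nv-1$. In a good window each sweeper advances by $(1-o(1))4nv>W$, so every window is bad. Each $J^*$ has length $12n$, loss $L_+>400\mu$ and gain $G_+\le192\mu$. Summing (6) over consecutive disjoint triples of windows gives $12n\kappa(2nv-W)\ge208\mu$.

(b) We may assume $W>2n$. Now $|\dot h|\le v/2+v|\vartheta|$, so either $\vartheta^2\ge1/16$ or $v-\sigma\dot h\ge v/4$. In both cases $F\ge Z^2+\zeta v/4$. The average of $F$ over a stroke is thus at least $Z^2+vT/8\ge v^2/32$. Apply (15). ∎

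Part (a) covers every pincer protocol that assigns fixed sectors to the sweepers. Part (b) covers every protocol in which all sweepers circulate the same way.

In the original units, Theorem 1 says that the critical speed is $WV_T/(2nr)$ whenever $W/(2nr)>v_+(n)$. With $W=2\pi R_0$, this is the speed $V_{LB}$ of [2]. So on a long cylinder, the ranking found in [1] for particular protocols is reversed for optimal ones. The slow regime restores it.

**Corollary 1.** *For every $n\ge1$ and $0<v\le v_-(2n)$, the widest corridor with parallel walls in which $n$ sweepers with unit disk sensors and bounded heights can detect every upward crossing has width exactly $n\sqrt{4+v^2}$.*

*Proof.* Reflecting a confining protocol in a wall gives a confining protocol for $2n$ sweepers on a cylinder of circumference twice the width. Theorem 2 gives the upper bound. The mirror construction of Section II, with $n$ cells, attains it. ∎

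## VI. Conclusions

On a flat cylinder, neither family of sweeps is always best. For a fixed number of sufficiently fast agents, no protocol of bounded height holds a longer boundary than the same-direction sweep. For a fixed even number of sufficiently slow agents with disk sensors, none holds a longer boundary than the pincer sweep. In both regimes, optimality forces the corresponding type of motion in the long run.

The proofs do not determine the optimum at intermediate speeds, the true dependence of the thresholds on $n$, or the slow optimum on the cylinder for odd $n\ge3$. They also do not give the exact critical speed for the planar disk of [1], where curvature and the initial placement of the evaders affect the answer.

## Appendix A

*Proof of Lemma 1.* Consider a piece of length $\ell$ with chord of length $d$. Then $\int|\gamma'-\tau|^2=2(\ell-d)$, and $\tau$ minimizes this integral among unit vectors.

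The convex hull of the piece has perimeter at most $\ell+d$. It lies in an ellipse of area $\frac\pi4\ell\sqrt{\ell^2-d^2}$ with foci at the endpoints. By Steiner's formula, the unit neighborhood of the hull has area equal to the hull's area plus its perimeter plus $\pi$. So (3) gives

$$
\omega_\gamma\ge(\ell-d)-\frac\pi4\sqrt{2\ell^3(\ell-d)} .
$$

Call the piece *rough* if $\ell-d>5\ell^3$. A rough piece has $\omega_\gamma\ge(\ell-d)/2$, that is, $\int|\gamma'-\tau|^2\le4\omega_\gamma$.

A piece that is not rough has $\int|\gamma'-\tau|^2\le10\ell^3$. By the minimizing property and the triangle inequality in $L^2$, the chord direction of either half differs from $\tau$ by at most $2\sqrt{20}\,\ell<9\ell$.

Bisect repeatedly, stopping at rough pieces. Every chord direction encountered is within $18\ell$ of the original one. The same holds for $\gamma'$ at almost every point where the process never stops, by Lebesgue differentiation. Summing over the rough pieces proves the first inequality. The second follows by Cauchy–Schwarz, since $\omega_\gamma\le\ell^3$. ∎

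## Appendix B

*Proof of Lemma 3.* Cumulative waste is nondecreasing in time. So there are times $s_0,t_0$, in the first and last unit intervals of $J^*$, at which it has a derivative $\omega'=O(1/v)$. At either time, let $E'$ be the evader region with disks of radius $2$ about the sweepers removed. Put

$$
N(a)=|(E'+a)\setminus E'|.
$$

In the axes $(x,y)$, the function $N$ is subadditive and $N(a)-N(-a)=Wa_y$.

If $a\cdot e<0$, an evader can make the displacement $a/k$ in time $|a|^2/(2k|a\cdot e|)$. For large $k$ it can do so undetected from any point of $E'$. The area carried into the removed disks is at most $4n|a|/k$. Using (3) and $N(a)\le kN(a/k)$, and letting $k\to\infty$, we get

$$
N(a)\le\frac{|a|^2}{2|a\cdot e|}\,\omega'+4n|a| .
$$

For $\rho>0$ it follows that

$$
N(0,-\rho)=O(\rho),\qquad N(\rho,0)\le N(\rho,-3\rho/v)+N(0,3\rho/v)=O(\rho).\tag{16}
$$

We use a one-dimensional fact. If a density point $p$ of a set $U$ precedes a density point $p'$ of its complement, on a line or a circle, then

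$$
\liminf_{\rho\downarrow0}|(U+\rho)\setminus U|/\rho\ge1.
$$

This follows by integrating $1_U(x)-1_U(x+\rho)$ from $p$ to $p'$.

Call a height *full* or *empty* if its horizontal circle is almost everywhere inside or outside $E'$, and *mixed* otherwise. By Fatou's lemma and the horizontal bound in (16), the mixed heights have measure $O(1)$.

No set of full heights of positive measure lies above a set of empty heights of positive measure. Otherwise the same fact on vertical lines, together with (16), would give $W=O(1)$. So $E'$ agrees with a lower half-cylinder outside a set of heights of measure $O(1)$.

The regions at $s_0$ and $t_0$ differ in area by $O(v)$, and $W\ge v$. The two half-cylinders therefore end at heights differing by $O(1)$. Apart from area $O(1)$, the set $E_{s_0}\setminus E_{t_0}$ thus lies at heights in a set of measure $O(1)$. By (3), it contains $E_s\setminus E_t$ up to area $2\omega$. A square of side $b$ meets each horizontal circle in length at most $2b$, which proves the lemma. ∎

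## Appendix C

*Proof of Lemma 4.* Put the origin of $(\xi,\eta)$ at the given sweeper's position at $t^*$. Let $b=10H+100$ and $Q=[-b,b]^2$.

**Quiet times.** Cut a unit time interval in $J^*$ into $2m$ equal parts. Suppose that during every second part some sensor comes within distance $2$ of $Q$. Then one sweeper makes at least $m/n$ of these visits.

Between two of its visits, its path has length at least $v/(3m)$. By (3) it sweeps an area of that order, so it moves far from $Q$. By (4), its sensors at the visits overlap pairwise in area at most $\omega$. Their centers are thus more than $1$ apart. This is impossible for a large enough constant $m$.

Lemma 2 therefore applies to $Q$ at some $s\in[t^*-1,t^*]$ and some $t\in[t^*,t^*+1]$.

**The layer to be removed.** By (3), the sensor at the origin lies in $E_s\setminus E_t$ up to area $2\omega$. Lemma 2 then gives $E_t\cap Q\subset\{\eta<0\}$. Define

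$$
f(\xi)=\sup_{p\in E_s\cap Q}\big(\eta(p)-\theta|\xi-\xi(p)|\big),
$$

and call $f(\xi)-\eta$ the *depth* of a point. The function $f$ is $\theta$-Lipschitz. Within $Q$, the region $E_s$ contains all points of depth greater than $\theta^2$ and no point of negative depth. Lemma 3 gives $f(0)\le H+1$.

**The induction.** A *position* means a sweeper together with a time in $[s,t]$, located at the sweeper's center. Put $b_k=b-10k-2$ and $Q_k=[-b_k,b_k]^2$.

A *pass* is a time interval of one sweeper that crosses the strip $|\xi|\le5$ at a depth constant up to $O(\varepsilon^2)$. We construct passes until one contains the given position. After $k$ passes there will be $\lambda=O(\varepsilon)$, with $\lambda\ge2\theta$, such that:

1. the sensors of these passes contain only points of depth less than $2k+\lambda^2$;
2. every other position in $Q_k$ has depth at least $2k+1-\lambda^2$.

For $k=0$ take $\lambda=2\theta$. A sensor centered at depth less than $1-\lambda^2$ contains a set of negative depth with area at least $\lambda^3/5>\omega$. This contradicts (3), so property 2 holds.

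Assume the properties hold for $k$, and that no pass contains the given position. Then $f(0)\ge2k+1-\lambda^2$, so $k\le H/2+1$.

Take points $p_j$ of depth $2k+\lambda^2$, with abscissas $20\lambda j$ in $[-b_k+2,b_k-2]$. They have $\eta>0$ and lie in $E_s\setminus E_t$. So each $p_j$ is covered by the sensor at some position $c_j\in Q_k$. By property 1, $c_j$ belongs to no earlier pass.

If $a=\xi(c_j)-\xi(p_j)$, property 2 gives

$$
1-2\lambda^2\le\operatorname{depth}(c_j)-\operatorname{depth}(p_j)\le\sqrt{1-a^2}+\theta|a| .
$$

Hence $|a|\le4\lambda$, and $c_j$ has depth $2k+1+O(\lambda^2)$. Consecutive abscissas of the $c_j$ increase by between $12\lambda$ and $28\lambda$.

The sensors at $c_j$ and $c_{j+1}$ overlap in area greater than $1$, so by (3) they belong to the same sweeper. By (4), its path between these positions stays within $O(\lambda)$ of them. By Lemma 1, that piece has length $O(\lambda)$ and lies within $O(\lambda^2)$ of its chord. In particular it contains neither $c_{j-1}$ nor $c_{j+2}$, so the times of the $c_j$ are monotone.

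The pieces therefore join into a new pass at depth $2k+1+O(\lambda^2)$, whose ends have $|\xi|\ge b_k-3$. Property 1 holds for $k+1$ after $\lambda$ is multiplied by a constant.

Let $c\in Q_{k+1}$ be a position in none of the passes. Let $c'$ be a position of the new pass with the same abscissa. Their sensors overlap in area at most $\omega$. For different sweepers this is (3). For the same sweeper it is (4), applied at the end of the pass that lies between their times.

Two unit disks that overlap in area at most $\varepsilon^3$ have centers at distance at least $2-O(\varepsilon^2)$. Property 2 for $k$ rules out $c$ being above $c'$. So $c$ has depth at least $2k+3-O(\lambda^2)$, which gives property 2 for $k+1$.

The induction stops after $O(1)$ steps, so $\lambda$ remains $O(\varepsilon)$. The given position lies in a pass, and the lemma follows because $f$ is $\theta$-Lipschitz. ∎

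## Appendix D

*Proof of Lemma 6.* Since $\int_Iq_i\le3v^3/100$, we may assume that the integral on the right is at most $10^{-4}v^3$. Below, $C$ denotes absolute constants.

Call a neck *loose* at a time when $|Z|\le v/100$ and $\zeta\le v/100$. If neck $j$ is not loose, then $v^2-\dot h_j^2\le10^4F_j$. By (10), at such times

$$
|\dot m_j|^2+\dot\vartheta_j^2+\dot y_j^2+\dot y_{j+1}^2\le CF_j .\tag{17}
$$

If neck $i$ is never loose on $I$, the lemma follows from (17) and Jensen's inequality.

**A loose neck is wide.** Suppose one of the three necks is loose at $t\in I$. Its stroke lies in $I^*$ and has $0.48v\le T\le0.51v$. Hence $\sqrt{1-c^2}\ge1-0.14v^2$ and $\delta\le3\cdot10^{-4}v^2$.

On the part of the stroke where $\zeta\ge v/100$, the integral of $v-\sigma\dot h$ is at most $0.01v^2$. So $h$ gains at least $0.46v^2$ along this part, counted from the contact. It loses at most $0.01v^2$ on the remainder. Thus

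$$
h(t)\ge1+0.3v^2.\tag{18}
$$

In particular there is no contact within $0.3v$ of $t$. On this range of times there is a single apex, it lies within $v/100$ of $t$, and $\zeta$ is the distance to it.

**Adjacent necks are not loose together.** Suppose two adjacent necks $j,j+1$ among the three are loose at $t\in I$. On $[t-0.3v,t-0.11v]$, both have $\sigma=1$ and $\zeta\ge v/10$. Because they share a sweeper,

$$
\dot h_j+\dot h_{j+1}\le v+\frac v2\big(|\vartheta_j|+|\vartheta_{j+1}|\big).
$$

Either the two angles add up to at least $1$ in absolute value, or $2v-\dot h_j-\dot h_{j+1}\ge v/2$. In both cases $F_j+F_{j+1}\ge v^2/20$. Integrating over this interval contradicts our assumption.

**Conclusion.** Suppose neck $i$ is loose somewhere on $I$. At each time of $I$, (17) holds either for neck $i$ or for both of its neighbors. Hence

$$
\dot y_i^2+\dot y_{i+1}^2\le C(F_{i-1}+F_i+F_{i+1}).
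$$

This bounds $\int_I\dot{\bar m}_y^2$ by Jensen's inequality. It also bounds $\int_I\dot\vartheta_i^2$, since $\dot\vart_i^2\le C(\vartheta_i^2+\dot y_i^2+\dot y_{i+1}^2)$.

It remains to bound the horizontal part of $\dot{\bar m}$. Let $a=|\dot m\cdot\mathbf t|$, so that $0\le a\le v-|\dot h|$ by (10). On $I$, $\zeta$ is the distance to a single point. For a given value of $\int_Ia$, the integral $\int_I\zeta a$ is at least its value when $a=v$ on an interval centered at that point. Therefore

$$
\Big(\int_Ia\Big)^2\le4v\int_I\zeta a\le4v\int_IF_i .
$$

By (18), $\bar m$ is the linear interpolant on $I$. Using $|\dot m_x|\le a+v|\vartheta|$, we conclude that

$$
\int_I\dot{\bar m}_x^2=\frac{100}v\Big(\int_I\dot m_x\Big)^2\le C\int_IF_i .\qquad\blacksquare
$$
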